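# Recovering Treatment Groups with Many Treatments: An Exact Threshold for Supervised Clustering with Convex Symmetric Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trial has many treatments, merging those with equal effects can help to learn an Individualized Treatment Rule (ITR). Supervised clustering does this by adding a fusion penalty to least squares. We determine how many patients this approach needs when the penalty is convex and symmetric in the treatments. Consider $M$ treatments in $K$ groups of equal size, with $m$ patients per treatment, $p\ge2$ standard Gaussian covariates and Gaussian noise of level $\sigma$. If the group coefficient vectors form a fixed regular polygon with side $\Delta$ and inradius $h$, then exact recovery has a sharp threshold, as $M\to\infty$, at

$$m=\frac{2\log M}{\log\left(1+\frac{\Delta^2}{4(\sigma^2+h^2)}\right)}.$$

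Below it, every convex symmetric penalty fails, even one chosen after seeing the data. Above it, penalizing the fitted value of the optimal ITR succeeds. For a two-step method, the same formula with $h=0$ suffices. Convexity therefore acts as extra noise, and order $K^2\log M$ patients per treatment are needed however strong the signal. When $K$ grows and groups contain at least $C(p+\log M)$ treatments, recovering the polygon from $n$ patients forces $K=O((n/\log n)^{1/3})$. This is the order of the restriction in the theory of Ma, Zeng and Liu. With one covariate, we prove the same limit for fixed points of their adaptive fusion when the weight cap and the oracle estimates stay bounded.

## 1 Introduction

An ITR assigns a treatment to each patient according to the patient's covariates. Regression methods learn an ITR by fitting one coefficient vector per treatment and recommending the treatment with the largest fitted outcome [1]. With many treatments, each vector is fitted from few patients. Ma, Zeng and Liu [2] proposed Supervised Clustering using Adaptive Fusion (SCAF), which fits the vectors and merges them into groups in one penalized least squares problem.

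SCAF is computed with convex fusion penalties, whose weights are updated iteratively and capped by a constant. Its theory concerns a local minimizer for a nonconvex penalty with flat tails. That theory requires the number of groups to satisfy $K=o((n/\log n)^{1/3})$.

**Problem description.** We ask two questions. *(1) How many patients does supervised clustering need if we use the best convex penalty that treats all treatments alike? (2) Can the cube-root restriction on $K$ be removed for such penalties, or for the capped adaptive weights?*

**Related work and our method.** Oracle properties of concave pairwise fusion go back to [3]. For treatment fusion, [4] weakened the condition for consistency of the oracle estimator to $K=o(\sqrt{n/(p\log n)})$, and again proved a local-minimizer result for flat-tailed penalties. For convex pairwise fusion under Gaussian designs, [5] proved that one majority group is pooled exactly. In unsupervised clustering, [6] gave recovery conditions for the sum-of-norms penalty, and [7] showed that it cannot separate nearby balls.

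For a given convex penalty, recovery of a coefficient pattern is governed by an irrepresentability condition [8, 9]. In fixed dimension this condition involves the population covariance, and two-step procedures can avoid it [9]. Our population covariance is the identity. The obstruction comes from random differences between the treatments' sample covariances, which turn shrinkage bias into noise. This effect is well known for the lasso [10, 11].

The closest lower bound for a whole class of convex penalties is due to Celentano and Montanari [12]. It concerns estimation error with an i.i.d. Gaussian design matrix whose two dimensions grow proportionally. We study the block design of a multi-arm trial and exact recovery of groups. To our knowledge, no earlier work gives the threshold for this problem over all convex symmetric penalties. Our method derives an inequality from swapping two treatments and sums it around a closed cycle of groups.

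**Contribution.** In a balanced Gaussian trial with equal group sizes, we obtain the following results.

1. For a regular polygon of coefficient vectors, we prove a finite-sample lower bound that holds simultaneously for all convex symmetric penalties. For groups of size at least $C(p+\log M)$, it gives the cube-root limit at every noise level.
2. For a fixed polygon, a new penalty, the fitted value of the optimal ITR, attains the bound with the exact constant. A two-step method does strictly better.
3. For fixed $K$ and $p$, the polygon is the hardest arrangement in the small-noise limit, if the penalty may depend on the coefficient vectors. Ordinary pairwise fusion has the optimal worst-case order when $p$ is fixed, the signal is strong and groups have size polynomial in $M$.
4. For collinear coefficient vectors, we bound the number of groups that can be recovered. With one covariate, we also bound from below the weight cap that a successful fixed point of SCAF needs. Both results use the group-size condition in item 1.

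## 2 Methodology

The $M=Ks$ treatments form unknown groups $\mathcal G_1,\dots,\mathcal G_K$ of size $s$, where $K\ge2$. As in the theory of [2], the main effect has been removed. Patient $i$ on treatment $a\in\mathcal G_k$ has outcome

$$y_{ai}=x_{ai}^\top\alpha_k+\sigma\epsilon_{ai},\qquad \sigma>0 .$$

The *centers* $\alpha_1,\dots,\alpha_K\in\mathbb R^p$ are distinct. Let $\Delta$ and $D$ be the smallest and largest distances between them. Norms without a subscript are Euclidean.

With $m$ patients per treatment, supervised clustering solves

$$\min_{\beta}\ \{L(\beta)+P(\beta)\},\qquad L(\beta)=\sum_{a=1}^M\ell_a(\beta_a),\qquad \ell_a(\theta)=\frac1{2m}\sum_i(y_{ai}-x_{ai}^\top\theta)^2. \tag{1}$$

A solution $\hat\beta$ *recovers the groups* if $\hat\beta_a=\hat\beta_b$ exactly when $a$ and $b$ are in the same group. The number of *misclustered* treatments is the fewest that must be deleted for this to hold among the rest.

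**Convex symmetric penalties.** Let $\mathcal P$ be the set of proper convex functions $P:\mathbb R^{Mp}\to\mathbb R\cup\{+\infty\}$ that are invariant under permutations of $\beta_1,\dots,\beta_M$. It contains pairwise fusion,

$$P(\beta)=\lambda\sum_{a<b}\|\beta_a-\beta_b\|_1 . \tag{2}$$

It also contains the group lasso, the nuclear norm and the sum-to-zero constraint. Our lower bounds hold on an event that does not depend on $P$. They therefore allow data-driven tuning and data-driven removal of covariates.

**The value penalty.** For $x\sim N(0,I_p)$, define

$$\mathcal V(\beta)=\mathbb E\max_{a}x^\top\beta_a .$$

This is the value of the optimal ITR under coefficients $\beta$, or equivalently the Gaussian width of their convex hull. We have $\lambda\mathcal V\in\mathcal P$ for all $\lambda\ge0$.

**Adaptive fusion.** Given $\lambda\ge0$ and a cap $B>0$, call $\hat\beta$ a *SCAF fixed point* if it minimizes

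$$L(\beta)+\lambda\sum_{a<b}\omega_{ab}\|\beta_a-\beta_b\|_1,\qquad \omega_{ab}=\min\{B,\ 1/\|\hat\beta_a-\hat\beta_b\|_1\}.$$

These are the fixed points of the reweighting in Algorithm 1 of [2]. The weighted penalty need not be symmetric, so we treat it separately.

**A two-step benchmark.** Fit least squares separately for each treatment, and apply $K$-means to the fits to obtain centers $\tilde\alpha_k$. Then assign treatment $a$ to the group minimizing $\ell_a(\tilde\alpha_k)$. Clustering followed by reassignment is standard for mixtures of regressions; see [13].

## 3 Theoretical properties

Unless stated otherwise, $c,C,C_0,C_1$ are positive absolute constants. All proofs are in the supplement.

**Assumption 1.** Each treatment has $m$ patients, so $n=Mm$. The variables $x_{ai}\sim N(0,I_p)$ and $\epsilon_{ai}\sim N(0,1)$ are independent.

**Assumption 2.** We have $p\ge2$ and $K\ge3$. The centers are the consecutive vertices of a regular $K$-gon with circumradius $r$, centered at the origin.

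Under Assumption 2, each group is optimal for a fraction $1/K$ of the patients. The side length is $\Delta=2r\sin(\pi/K)$ and the inradius is $h=r\cos(\pi/K)$. Define

$$I_{\rm cvx}=\frac12\log\left(1+\frac{\Delta^2}{4(\sigma^2+h^2)}\right),\qquad I_0=\frac12\log\left(1+\frac{\Delta^2}{4\sigma^2}\right).$$

As $\sigma\to0$, we have $I_0\to\infty$, while $I_{\rm cvx}$ increases only to $\log\sec(\pi/K)$. Since $x^{-2}\log\sec x$ is increasing on $(0,\pi/2)$,

$$I_{\rm cvx}<\log\sec(\pi/K)\le 7/K^2. \tag{3}$$

**Theorem 1** (Lower bound for all convex symmetric penalties). *Suppose Assumptions 1–2 hold, and let*

$$s_0=\left\lceil C_0\,(p+\log M)\,(1+mI_{\rm cvx})^2\,e^{mI_{\rm cvx}}\right\rceil .$$

*With probability at least $1-1/M$, for every $P\in\mathcal P$, every solution of (1) misclusters at least $\lfloor s/s_0\rfloor$ treatments.*

The mechanism is as follows. Shrinking a group by a vector $\delta$ scatters its treatments' loss gradients by about $\|\delta\|/\sqrt m$ in every direction. To keep adjacent groups intact, their shrinkage vectors must differ along the edge joining them by at least this amount. Around a closed polygon these differences cancel, except for a term proportional to the turning angle $2\pi/K$.

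**Corollary 1.** *Suppose Assumptions 1–2 hold, with any $r,\sigma>0$. In each case below, with probability at least $1-1/M$, no solution of (1) with $P\in\mathcal P$ recovers the groups.*

*(a) $s\ge C_1(p+\log M)$ and $K\ge(n/s)^{1/3}$.*

*(b) For some $\varepsilon>0$, we have $s\ge M^{\varepsilon}$ and $m\le \varepsilon K^2(\log M)/14$, and $M$ is sufficiently large in terms of $p$ and $\varepsilon$.*

Under the group-size condition in (a), recovery requires $n>sK^3\ge C_1K^3\log K$, and hence $K=O((n/\log n)^{1/3})$. Part (b) shows that the cube-root condition alone is not sufficient when the groups are large.

We next show that the exponent in Theorem 1 is exact.

**Theorem 2** (Exact threshold). *Suppose Assumptions 1–2 hold. Fix $K,p,r,\sigma$ and $\eta\in(0,1)$, and let $s\to\infty$. Each conclusion below holds with probability tending to one.*

*(a) If $mI_{\rm cvx}\le(1-\eta)\log M$, no solution of (1) with $P\in\mathcal P$ recovers the groups.*

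*(b) If $mI_{\rm cvx}\ge(1+\eta)\log M$, the solution with $P=s\mu\mathcal V$ is unique and recovers the groups, for a constant $\mu=\mu(K,r,\sigma,\eta)$.*

*(c) If $mI_0\ge(1+\eta)\log M$, the two-step benchmark recovers the groups.*

For example, take $K=10$ and $\Delta=10\sigma$. The best convex symmetric penalty needs about $20\log M$ patients per treatment, while $0.62\log M$ suffice for the two-step method.

The next theorem shows that other arrangements of centers cannot give a larger lower bound when the signal is strong.

**Theorem 3** (Arbitrary centers). *Suppose Assumption 1 holds.*

*(a) Fix $K\ge3$, $p\ge2$, the centers and $\eta>0$. There are $\sigma_0>0$ and a convex function $\psi$, depending only on these quantities, with the following property. If $\sigma\le\sigma_0$, $s\to\infty$ and*

$$m\ge(1+\eta)\frac{\log M}{\log\sec(\pi/K)},$$

*then with probability tending to one the solution for $P(\beta)=\sum_a\psi(\beta_a)$ is unique and recovers the groups.*

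*(b) If $m\ge CpK^2(p+\log M)(1+\sigma^2/\Delta^2)$, then with probability at least $1-1/M$ the solution for (2) with $\lambda=\Delta/(8M\sqrt p)$ is unique and recovers the groups.*

Thus $\log M/\log\sec(\pi/K)$ is the exact worst-case threshold for $\mathcal P$ in the small-noise limit, in every fixed dimension $p\ge2$. The penalty in (a) uses the centers and serves only to certify this constant. For fixed $p$, $\sigma\le\Delta$ and $s\ge M^\varepsilon$, part (b) and Corollary 1(b) give the worst-case sample size $n\asymp MK^2\log M$, even when $K$ grows.

For collinear centers we can limit the number of recovered groups. We can also handle the adaptive weights when $p=1$.

**Theorem 4** (Collinear centers and adaptive fusion). *Suppose Assumption 1 holds, the centers lie on a line, and $s\ge C_1(p+\log M)$. With probability at least $1-1/M$, both statements below hold.*

*(a) For every $P\in\mathcal P$ and every solution of (1), at most $1+2\sqrt m\,\log(1+D/\sigma)$ fitted clusters coincide with true groups.*

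*(b) Let $p=1$, and let $\hat D$ be the range of the $K$ oracle estimates, obtained by least squares within the true groups. For every $\lambda$ and $B$, if a SCAF fixed point recovers the groups, then*

$$K\le1+2\sqrt m\,\max\{1,B\hat D\}.$$

If $B\hat D$ stays bounded, part (b) again forces $K=O((n/\log n)^{1/3})$. In any dimension, a fixed point whose fitted vectors have $\ell_1$-diameter at most $1/B$ has equal weights, so the lower bounds for $\mathcal P$ apply to it directly.

Finally, the requirement $m\gtrsim K^2$ extends beyond Gaussian data.

**Proposition 1** (Other designs). *Suppose Assumption 2 holds and the arm sizes are independent Poisson variables with mean $m\ge1$. Let the patients' pairs $\tilde x=(x,\epsilon)$ be i.i.d. with $\mathbb E\tilde x\tilde x^\top=I_{p+1}$. Assume that $\xi=(v^\top x)(w^\top\tilde x)$ satisfies $\mathbb E\xi^2\ge1/\Lambda$ and $\mathbb E\xi^4\le\Lambda$ for all unit vectors $v,w$. There are $c_\Lambda,C_\Lambda>0$ such that, if $m\le c_\Lambda K^2$ and $s\ge C_\Lambda(p+\log M)$, then with probability at least $1-1/M$ no solution of (1) with $P\in\mathcal P$ recovers the groups.*

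For fixed $p$, compactness verifies the moment conditions for an intercept, standardized independent uniform covariates and independent Gaussian noise. Up to scaling, these are the distributions simulated in [2].

## 4 Discussion

Combining estimation and clustering through a convex symmetric penalty has an exact cost in our polygon model: the noise variance $\sigma^2$ becomes $\sigma^2+h^2$. Since $h$ grows with the signal, a stronger signal does not remove the cost.

The lower bounds do not cover the flat-tailed penalties analyzed in [2, 4], other loss functions, or general adaptive weights when $p\ge2$. They also give no information for groups much smaller than $p+\log M$. We leave open the threshold for such small groups, and whether one penalty that does not use the centers can attain the constant in Theorem 3(a) for all arrangements.

# Supplement

## A Additional details

For $a\in\mathcal G_k$ and $\theta\in\mathbb R^p$, write

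$$g_a(\theta)=-\nabla\ell_a(\theta)=\frac1m\sum_i x_{ai}(y_{ai}-x_{ai}^\top\theta),\qquad N_k(\theta)=\sqrt{\|\alpha_k-\theta\|^2+\sigma^2}.$$

Then $\mathbb Eg_a(\theta)=\alpha_k-\theta$. Let $v_{kl}=(\alpha_k-\alpha_l)/\|\alpha_k-\alpha_l\|$.

For $\rho>0$, call $S\subseteq\mathcal G_k$ *$\rho$-spread* if, for every $\theta$ and every unit vector $v$, some $a\in S$ satisfies

$$v^\top g_a(\theta)\ge v^\top(\alpha_k-\theta)+\rho N_k(\theta). \tag{A.1}$$

When a subset of $\mathcal G_k$ has common fitted value $\theta_k$, we abbreviate $\delta_k=\alpha_k-\theta_k$ and $N_k=N_k(\theta_k)$.

### A.1 Deterministic consequences of convexity

**Lemma 1.** *Let $\hat\beta$ solve (1) with $P\in\mathcal P$, and let $k\ne l$. Suppose $\hat\beta$ takes constant values $\theta_k\ne\theta_l$ on $\rho$-spread subsets of $\mathcal G_k$ and $\mathcal G_l$. Then*

$$\rho(N_k+N_l)\le v_{lk}^\top(\delta_l-\delta_k)<\|\alpha_l-\alpha_k\|.$$

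*Proof.* Swap the vectors $\hat\beta_a$ and $\hat\beta_b$. By symmetry and convexity, $P\le P(\hat\beta)$ on the segment from $\hat\beta$ to the swapped point. The derivative of $L$ at $\hat\beta$ along this segment must therefore be nonnegative:

$$\{g_b(\hat\beta_b)-g_a(\hat\beta_a)\}^\top(\hat\beta_b-\hat\beta_a)\ge0. \tag{A.2}$$

Put $f=\theta_l-\theta_k$, $d=\delta_l-\delta_k$ and $\tau=\rho(N_k+N_l)$, so that $d+f=\alpha_l-\alpha_k$. Choose $a$ from (A.1) in the first subset with $v=f/\|f\|$. Choose $b$ in the second subset with $v=-f/\|f\|$.

Now (A.2) gives $d^\top f\ge\tau\|f\|$, and hence $\|d\|\ge\tau$. It follows that

$$d^\top(d+f)\ge\tau(\|d\|+\|f\|)\ge\tau\|d+f\|,$$

which is the first inequality. Since $d^\top f>0$, we also have $\|d\|<\|d+f\|$, which gives the second. □

Under Assumption 2, define

$$\rho_*=\frac{\Delta}{2\sqrt{r^2+\sigma^2}} .$$

Then $\rho_*<\sin(\pi/K)\le\sqrt3/2$. Since $r^2=h^2+\Delta^2/4$, we have $I_{\rm cvx}=-\frac12\log(1-\rho_*^2)$.

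**Lemma 2.** *Suppose Assumption 2 holds and $\hat\beta$ solves (1) with $P\in\mathcal P$. If $\hat\beta$ is constant on a $\rho$-spread subset of each group, and these $K$ values are distinct, then $\rho<\rho_*$.*

*Proof.* Read indices modulo $K$ and put $e_k=v_{k+1,k}$. The polygon turns by $2\pi/K$ at each vertex, so $\|e_{k-1}-e_k\|=2\sin(\pi/K)=\Delta/r$. Define $t$ by

$$\frac{t\Delta}{r}=\frac1K\sum_ke_k^\top(\delta_{k+1}-\delta_k)=\frac1K\sum_k(e_{k-1}-e_k)^\top\delta_k .$$

Lemma 1 applied to the first sum gives $0<t<r$. The second sum gives $t\le K^{-1}\sum_k\|\delta_k\|$. By Lemma 1 and Jensen's inequality,

$$\frac{t\Delta}{r}\ge\frac{2\rho}{K}\sum_kN_k\ge2\rho\sqrt{t^2+\sigma^2}.$$

The function $t/\sqrt{t^2+\sigma^2}$ is strictly increasing and $t<r$. Hence $\rho<\rho_*$. □

### A.2 Fluctuations of the gradients

**Lemma 3.** *Suppose the treatments in $\mathcal G_k$ have i.i.d. data, and (A.1) has probability at least $q$ for each fixed $a,\theta,v$. Then any fixed subset of $\mathcal G_k$ of size at least $Cq^{-1}\{p\log(2/q)+\log M\}$ is $\rho$-spread with probability at least $1-M^{-2}$.*

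*Proof.* We use two published results. A class of sets defined by one polynomial inequality of bounded degree with $j$ real parameters has VC dimension $O(j)$ [14]. For a class of VC dimension $d$, an i.i.d. sample of size $Cq^{-1}\{d\log(2/q)+\log(1/\varepsilon)\}$ meets every set of probability at least $q$, except with probability $\varepsilon$ [15].

The sets of treatment data $\{v^\top g_a(\theta)\ge z\}$ are defined by a quadratic inequality in the $2p+1$ parameters $(v,\theta,z)$. They include all the events (A.1). Take $\varepsilon=M^{-2}$. □

Under Assumption 1, fix $a\in\mathcal G_k$, $\theta$ and a unit vector $v$. The variables $U_i=(y_{ai}-x_{ai}^\top\theta)/N_k(\theta)$ and $v^\top x_{ai}$ are jointly Gaussian, with unit variances and correlation

$$\kappa=v^\top(\alpha_k-\theta)/N_k(\theta).$$

Write $v^\top x_{ai}=\kappa U_i+\sqrt{1-\kappa^2}\,W_i$, where $W_i$ is standard normal and independent of $U_i$. Then

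$$\frac{v^\top g_a(\theta)}{N_k(\theta)}=\kappa T+\sqrt{1-\kappa^2}\,Z,\qquad T=\frac1m\sum_iU_i^2,\qquad Z=\frac1m\sum_iU_iW_i. \tag{A.3}$$

**Lemma 4.** *Under Assumption 1, if $0<\rho\le\sqrt3/2$, then (A.1) has probability at least $c(1-\rho^2)^{m/2}/(1+m\rho^2)$.*

*Proof.* By (A.3), the event says that $(T,Z)$ lies in a half-plane at distance $\rho$ from $(1,0)$. We have $mT\sim\chi^2_m$ and $Z\mid T\sim N(0,T/m)$. By Stirling's formula, the joint density at $(t,z)$, $t>0$, is at least

$$cm\,t^{-3/2}e^{-mJ/2},\qquad J=t-1-\log t+z^2/t .$$

Suppose $R^2=(t-1)^2+z^2<1$, and put $u=(1-R^2)/t$. Substitution gives

$$J=1-u+\log u-\log(1-R^2)\le-\log(1-R^2).$$

Since $t<2$, the density is at least $cm(1-R^2)^{m/2}$.

Let $\rho_1^2=\rho^2+1/(8m)$. The half-plane contains a disc of diameter $\rho_1-\rho$ on which $R\le\rho_1$. Moreover,

$$m(\rho_1-\rho)^2\ge\frac{1}{256(1+m\rho^2)},$$

$$(1-\rho_1^2)^{m/2}\ge(1-\rho^2)^{m/2}\Big(1-\frac1{2m}\Big)^{m/2}\ge\frac{(1-\rho^2)^{m/2}}{\sqrt2}.$$

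Integrating the density over this disc proves the claim. □

**Lemma 5.** *Suppose Assumption 1 holds. Let $\kappa_0\in(0,1)$, $\eta'>0$ and $I'=-\frac12\log(1-\kappa_0^2)$, and suppose $mI'\ge(1+\eta')\log M$. There are $A\ge1$ and $\zeta\in(0,1)$, depending only on $p,\kappa_0,\eta'$, such that:*

*(i) With probability at least $1-1/M$, every $g_a$ is $A$-Lipschitz, and $\|g_a(\theta)\|\le AN_k(\theta)$ for all $k$, $a\in\mathcal G_k$ and $\theta$.*

*(ii) Fix $k$, $\theta$ and a unit vector $v$ with $v^\top(\alpha_k-\theta)\ge\kappa_0N_k(\theta)$. With probability at least $1-M^{-\eta'/2}$, we have $v^\top g_a(\theta)\ge\zeta N_k(\theta)$ for all $a\in\mathcal G_k$.*

*Proof.* By Cauchy–Schwarz, (i) holds if $\sum_i(\|x_{ai}\|^2+\epsilon_{ai}^2)\le Am$ for all $a$. For one treatment, a chi-squared Chernoff bound gives failure probability at most $2^{m(p+1)/2}e^{-Am/4}$. With $A=2(p+1)+8I'$, this is at most $M^{-2}$.

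For (ii), let $t=\kappa_0/(1-\kappa_0^2)$. Since $\kappa\ge\kappa_0$,

$$\mathbb E\exp(-tU_i\,v^\top x_{ai})=\{1+2t\kappa-t^2(1-\kappa^2)\}^{-1/2}\le\sqrt{1-\kappa_0^2}.$$

The failure probability for one treatment is thus at most $e^{-m(I'-t\zeta)}$. Choose $\zeta$ so small that $(I'-t\zeta)(1+\eta')\ge I'(1+\eta'/2)$, and take a union bound. □

## B Proof of theorems

### B.1 Proof of Theorem 1 and Corollary 1

Apply Lemma 4 with $\rho=\rho_*$. Since $\rho_*^2\le2I_{\rm cvx}$, we may take $q=ce^{-mI_{\rm cvx}}/(1+mI_{\rm cvx})$ in Lemma 3. Then $\log(2/q)\le C(1+mI_{\rm cvx})$. For $C_0$ large enough, any fixed set of $s_0$ treatments from one group is therefore $\rho_*$-spread with probability at least $1-M^{-2}$.

Choose $\lfloor s/s_0\rfloor$ disjoint blocks of size $s_0$ in every group. With probability at least $1-1/M$, all of them are $\rho_*$-spread.

On this event, suppose a solution misclusters fewer than $\lfloor s/s_0\rfloor$ treatments. After deleting these treatments, each group retains a whole block. The solution is constant on these $K$ blocks and takes distinct values on them. Lemma 2 gives $\rho_*<\rho_*$, a contradiction. This proves Theorem 1.

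In Corollary 1(a), $n=Ksm$ gives $m\le K^2$. By (3), $mI_{\rm cvx}\le7$, so $s_0\le s$ when $C_1$ is large enough. In (b), (3) gives $mI_{\rm cvx}\le(\varepsilon/2)\log M$. Hence $s_0\le M^{\varepsilon/2+o(1)}\le s$ for large $M$. □

### B.2 Proof of Theorem 2

**Part (a).** Here $s_0\le M^{1-\eta+o(1)}$ and $s=M/K$, so Theorem 1 applies.

In parts (b) and (c), $m\to\infty$. In particular, $L$ is almost surely strictly convex once $m\ge p$. Limits below are in probability, and we work on events whose probabilities tend to one.

**Part (b).** We solve the problem with the true groups imposed, and then show that this solution is optimal without the constraint.

*Step 1: the constrained solution.* For distinct $\theta_1,\dots,\theta_K$, define the open cones

$$\mathcal C_k(\theta)=\{x:x^\top\theta_k>x^\top\theta_l\text{ for all }l\ne k\}.$$

They partition $\mathbb R^p$ up to a null set. At such a point, $\mathcal V(\theta)=\mathbb E\max_kx^\top\theta_k$ is differentiable, with $k$-th gradient block $\mathbb E[x;\,x\in\mathcal C_k(\theta)]$. At $\theta=\gamma\alpha$ with $\gamma>0$, integration in polar coordinates shows that this block is $b\alpha_k$, where $b=\sin(\pi/K)/(r\sqrt{2\pi})$.

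For $\gamma\in(0,1)$, put

$$N=\sqrt{(1-\gamma)^2r^2+\sigma^2},\qquad \kappa_0=\frac{(1-\gamma)\Delta}{2N}.$$

As $\gamma\to0$, we have $\kappa_0\to\rho_*$. Fix $\gamma$ small enough that Lemma 5 applies with $\eta'=\eta/2$, and set $\mu=(1-\gamma)/b$. Let $\hat\theta$ minimize

$$\sum_k\frac1s\sum_{a\in\mathcal G_k}\ell_a(\theta_k)+\mu\mathcal V(\theta).$$

By the law of large numbers, this function is $\frac12$-strongly convex and its gradient at $\gamma\alpha$ tends to zero. Therefore $\hat\theta\to\gamma\alpha$, and the vectors $\hat\theta_k$ are distinct.

For $a\in\mathcal G_k$, set $\hat\beta_a=\hat\theta_k$ and $\hat g_a=g_a(\hat\theta_k)$. Let $\bar g_k$ be the group average of the $\hat g_a$, and write $\hat{\mathcal C}_k=\mathcal C_k(\hat\theta)$. The first-order condition is

$$\bar g_k=\mu\,\mathbb E[x;\,x\in\hat{\mathcal C}_k]. \tag{B.1}$$

*Step 2: location of the gradients.* All centers have the same norm, so $v_{kl}^\top\alpha_k=\|\alpha_k-\alpha_l\|/2\ge\Delta/2$. Lemma 5(ii) therefore applies at $\theta=\gamma\alpha_k$ with $v=v_{kl}$. By Lemma 5(i), $\max_{a\in\mathcal G_k}\|\hat g_a-g_a(\gamma\alpha_k)\|\to0$. Hence every $\hat g_a$ with $a\in\mathcal G_k$ lies in the fixed compact convex set

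$$F_k=\{z:\ \|z\|\le2AN,\ \ v_{kl}^\top z\ge\zeta N/2\text{ for all }l\ne k\}.$$

Let $\tau=\zeta N/8$, and let $O_k$ be the closed $2\tau$-neighborhood of $F_k$. This is a compact subset of $\mathcal C_k(\alpha)$. Since $\hat\theta\to\gamma\alpha$, we have $O_k\subseteq\hat{\mathcal C}_k$.

Also, $\mathbb E\|g_a(\gamma\alpha_k)-(1-\gamma)\alpha_k\|^2\le(p+1)N^2/m\to0$. Thus

$$\frac1s\sum_{a\in\mathcal G_k}\|\hat g_a-\bar g_k\|\to0. \tag{B.2}$$

*Step 3: a comparison for convex functions.* Let $\varphi:\mathbb R^p\to[0,\infty)$ be convex with $\varphi(\bar g_k)=0$, and let $\nu$ be the volume of a ball of radius $\tau$. Jensen's inequality on such balls gives $\varphi\le\nu^{-1}\int_{O_k}\varphi$ on the $\tau$-neighborhood of $F_k$. Since $\varphi\ge0$, every subgradient at a point of $F_k$ has norm at most $(\tau\nu)^{-1}\int_{O_k}\varphi$. Consequently,

$$\frac1s\sum_{a\in\mathcal G_k}\varphi(\hat g_a)\le\frac{\int_{O_k}\varphi}{\tau\nu}\cdot\frac1s\sum_{a\in\mathcal G_k}\|\hat g_a-\bar g_k\|\le\mu\,\mathbb E[\varphi(x);\,x\in\hat{\mathcal C}_k]. \tag{B.3}$$

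The last inequality uses (B.2) and the positive lower bound for the Gaussian density on $O_k$. The event on which it holds does not depend on $\varphi$.

*Step 4: optimality.* Take any perturbation $w=(w_a)$, and let $\phi_k(x)=\max_{a\in\mathcal G_k}x^\top w_a$. Let $a_k$ attain this maximum at $x=\bar g_k$. Apply (B.3) to $\varphi(x)=\phi_k(x)-x^\top w_{a_k}$, and add back the linear term using (B.1). This gives

$$\sum_{a\in\mathcal G_k}\hat g_a^\top w_a\le\sum_{a\in\mathcal G_k}\phi_k(\hat g_a)\le s\mu\,\mathbb E[\phi_k(x);\,x\in\hat{\mathcal C}_k].$$

Restricting the maximum in $\mathcal V$ to $\mathcal G_k$ on the event $x\in\hat{\mathcal C}_k$ gives

$$\mathcal V(\hat\beta+w)\ge\mathcal V(\hat\beta)+\sum_k\mathbb E[\phi_k(x);\,x\in\hat{\mathcal C}_k].$$

Finally, convexity gives $L(\hat\beta+w)\ge L(\hat\beta)-\sum_a\hat g_a^\top w_a$. These three inequalities show that $\hat\beta$ minimizes $L+s\mu\mathcal V$. It is unique by strict convexity.

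**Part (c).** The separate least squares fits satisfy $\mathbb E\|\tilde\beta_a-\alpha_k\|^2=\sigma^2p/(m-p-1)\to0$. The optimal $K$-means cost divided by $M$ therefore tends to zero. Each group contains a fraction $1/K$ of the treatments, so each $\alpha_k$ is within $o(1)$ of a fitted center. After relabeling, $\tilde\alpha_k\to\alpha_k$.

Since $\ell_a$ is quadratic,

$$\ell_a(\alpha_l)-\ell_a(\alpha_k)=(\alpha_k-\alpha_l)^\top g_a\big((\alpha_k+\alpha_l)/2\big).$$

Apply Lemma 5(ii) at this midpoint with $v=v_{kl}$ and $\kappa_0=\Delta/\sqrt{\Delta^2+4\sigma^2}$, for which $I'=I_0$. The displayed difference is at least $\Delta\zeta\sigma$ for all $a\in\mathcal G_k$ and $l\ne k$. By Lemma 5(i), replacing the centers by their estimates changes it by $o(1)$, uniformly in $a$. Every treatment is therefore assigned correctly. □

### B.3 Proof of Theorem 3

**Part (a).** We use the theorem of Bezdek and Schneider [16]: if finitely many spherically convex bodies cover the unit sphere, their inradii sum to at least $\pi$. Such a body is the intersection of the sphere with a closed convex cone that has interior points and is not the whole space. On the circle, the statement follows by comparing lengths.

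Given $k$ distinct points with $2\le k\le K$, the normal cones at the vertices of their convex hull give such a cover. One cone therefore contains a cap of angular radius $\pi/K$. Give the corresponding point the last label, remove it, and repeat. This orders the centers and produces unit vectors $u_k$ with

$$u_k^\top v_{kl}\ge\sin(\pi/K)\qquad\text{for all }l<k.$$

The unit vector $u_1$ is arbitrary.

Choose $\kappa_0<\sin(\pi/K)$ close enough to $\sin(\pi/K)$ that Lemma 5 applies with $\eta'=\eta/2$. Using its constants $A$ and $\zeta$, define

$$b=\frac{\zeta\Delta}2,\qquad t_K=\frac{\zeta\Delta}{4A},\qquad t_k=\frac{t_{k+1}}{1+4AD/b},\qquad\theta_k=\alpha_k-t_ku_k .$$

Since $t_k\le\Delta/4$, the $\theta_k$ are distinct and have diameter at most $2D$. Choose $\sigma_0\in(0,t_1]$ so that $t_1\sin(\pi/K)\ge\kappa_0\sqrt{t_1^2+\sigma_0^2}$. For $\sigma\le\sigma_0$, we have $t_k\le N_k\le2t_k$, and Lemma 5(ii) applies at $\theta_k$ in each direction $v_{kl}$ with $l<k$.

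With probability tending to one, every $a\in\mathcal G_k$ therefore satisfies

$$g_a(\theta_k)^\top(\theta_k-\theta_l)\ge
\begin{cases}
N_k(\zeta\Delta-2At_K)\ge bt_k, & l<k,\\
-4ADt_k=bt_k-bt_{k+1}, & l>k.
\end{cases}$$

In both cases,

$$bt_l\ge bt_k+g_a(\theta_k)^\top(\theta_l-\theta_k). \tag{B.4}$$

Define the convex function

$$\psi(\theta)=\min\Big\{b\sum_lw_lt_l:\ w_l\ge0,\ \sum_lw_l=1,\ \sum_lw_l\theta_l=\theta\Big\},$$

with $\min\emptyset=+\infty$. Averaging (B.4) and using $\psi(\theta_k)\le bt_k$ shows that $g_a(\theta_k)$ is a subgradient of $\psi$ at $\theta_k$. Thus $\theta_k$ minimizes $\ell_a+\psi$ for every $a\in\mathcal G_k$. The minimizer is almost surely unique once $m\ge p$.

**Part (b).** We use the usual dual certificate for convex clustering, as in [6]. For $m\ge p+\log M$, the sample second-moment matrix of $m$ standard Gaussian vectors in $\mathbb R^{p+1}$ is within $\varepsilon=C'\sqrt{(p+\log M)/m}$ of the identity in operator norm, except with probability $M^{-2}$ [17, Theorem 4.6.1]. Here $C'$ is absolute. So, with probability at least $1-1/M$,

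$$\|g_a(\theta)-(\alpha_k-\theta)\|\le\varepsilon N_k(\theta)\qquad\text{for all }k,\ a\in\mathcal G_k,\ \theta .$$

The hypothesis on $m$ ensures $\varepsilon(\Delta+\sigma)\le\Delta/(16K\sqrt p)=\lambda s/2$. In particular $\varepsilon\le1/16$, and $L$ is strictly convex.

Minimize (1) subject to $\beta_a=\theta_k$ on each $\mathcal G_k$. At the minimizer, the group averages of $g_a(\theta_k)$ satisfy

$$\bar g_k=\lambda s\sum_{l\ne k}z_{kl},$$

where $z_{kl}=-z_{lk}$ is a subgradient of $\|\cdot\|_1$ at $\theta_k-\theta_l$. Thus $\|\bar g_k\|\le\lambda M\sqrt p=\Delta/8$, and

$$\|\delta_k\|\le\Delta/8+\varepsilon(\|\delta_k\|+\sigma).$$

It follows that $\|\delta_k\|\le\Delta/5$, so the $\theta_k$ are distinct.

For $a\in\mathcal G_k$ and $b\in\mathcal G_l$, set $\tilde z_{ab}=z_{kl}$ if $k\ne l$. If $k=l$, set $\tilde z_{ab}=\{g_a(\theta_k)-g_b(\theta_k)\}/(\lambda s)$. In the second case $\|\tilde z_{ab}\|_\infty\le2\varepsilon(\Delta+\sigma)/(\lambda s)\le1$. These are valid antisymmetric subgradients, and $g_a(\theta_k)=\lambda\sum_b\tilde z_{ab}$ for every $a$. This is the optimality condition for the unconstrained problem. □

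### B.4 Proof of Theorem 4

Let $\rho=1/(2\sqrt m)$. Lemma 4 gives an absolute lower bound for $q$. By Lemma 3, for $C_1$ large enough, all groups are $\rho$-spread with probability at least $1-1/M$. We work on this event.

**Part (a).** Suppose $J\ge2$ true groups are fitted clusters. Label them $1,\dots,J$ in order along the unit direction $e$ of the line. Write $e^\top\delta_j=\sigma\sinh w_j$, so that $N_j\ge\sigma\cosh w_j$. Lemma 1 gives

$$\rho\le\frac{\sinh w_{j+1}-\sinh w_j}{\cosh w_{j+1}+\cosh w_j}=\tanh\frac{w_{j+1}-w_j}2 .$$

Hence $w_J-w_1\ge2\rho(J-1)$. The upper bound in Lemma 1, applied to groups $1$ and $J$, now gives

$$D/\sigma\ge\sinh w_J-\sinh w_1\ge2\sinh\{\rho(J-1)\}\ge e^{\rho(J-1)}-1 .$$

Rearranging proves (a).

**Part (b).** Suppose a fixed point recovers the groups. Its weights equal $B$ within groups and take a common value $\omega_{kl}$ between groups $k$ and $l$. Let group $k$ have the largest fitted value, and put $F=\lambda s\sum_{l\ne k}\omega_{kl}$. The optimality conditions give

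$$|g_a(\theta_k)-F|\le\lambda Bs\quad(a\in\mathcal G_k),\qquad\frac1s\sum_{a\in\mathcal G_k}g_a(\theta_k)=F\ge0 .$$

The second relation shows that $\theta_k$ is at most the oracle estimate for group $k$. Likewise, the smallest fitted value is at least the oracle estimate for its group. The fitted values thus have range at most $\hat D$, and

$$F\ge\frac{\lambda Bs(K-1)}{\max\{1,B\hat D\}} .$$

Using (A.1) with $v=1$ and $v=-1$ in the first relation gives $|\delta_k-F|+\rho N_k\le\lambda Bs$. In particular, $\lambda>0$. Since $\rho\le1$ and $|\delta_k|\le N_k$,

$$\rho F\le|\delta_k-F|+\rho N_k\le\lambda Bs .$$

Comparing the two bounds on $F$ gives $\rho(K-1)\le\max\{1,B\hat D\}$. □

### B.5 Proof of Proposition 1

Fix $a\in\mathcal G_k$, $\theta$ and a unit vector $v$, and take $w=(\alpha_k-\theta,\sigma)/N_k(\theta)$. The variable

$$m\,v^\top\{g_a(\theta)-(\alpha_k-\theta)\}/N_k(\theta)$$

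is a centered compound Poisson sum of copies of $\xi$. Its variance is $m\mathbb E\xi^2\ge m/\Lambda$, and its fourth cumulant is $m\mathbb E\xi^4$. Its standardized version $S$ therefore satisfies $\mathbb ES^4\le\Lambda':=3+\Lambda^3$.

Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge1/(2\sqrt{\Lambda'})$. The Paley–Zygmund inequality then gives

$$\Pr\{S\ge1/(4\sqrt{\Lambda'})\}\ge1/(16\Lambda').$$

So (A.1) has probability at least $1/(16\Lambda')$ for $\rho=(16m\Lambda\Lambda')^{-1/2}$. By Lemma 3, for $C_\Lambda$ large enough, all groups are $\rho$-spread with probability at least $1-1/M$. If $m\le K^2/(16\pi^2\Lambda\Lambda')$, then $\rho\ge\pi/K>\rho_*$, and Lemma 2 rules out recovery. □
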